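\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{\textbf{Generic identification with one invalid IV\\ and two outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An exogenous variable with a direct effect on the outcome is not a valid instrument. Bruneel-Zupanc and Beyhum (2024) repair it with a second, excluded variable. We show that a second \textit{outcome} can take the place of that variable. Our model has a binary exogenous variable, an endogenous treatment with finitely many values, and two continuous outcomes. Each outcome satisfies rank invariance and otherwise depends freely on the treatment and the exogenous variable. For any positive density of the two ranks and almost every selection rule with overlap, all treatment effects and direct effects are globally identified. With one outcome, they never are. Under mild smoothness, and again for almost every selection rule, they can be estimated at the root-$n$ rate on compact sets of quantiles. For an explicit class of probit selection models, which allows Gaussian, Student, Clayton and Frank copulas, nonparametric identification holds if and only if the exogenous variable changes the selection rule. Finally, in sufficiently smooth models, $m+2$ outcomes identify the effects of an $m$-dimensional continuous treatment, with probability one under a random perturbation of the selection rule.
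\end{abstract}

\section{Introduction}

Researchers who want the effect of an endogenous treatment $D$ often have a variable $W$ that is as good as random, such as a lottery or an unanticipated shock. Randomization does not prevent $W$ from affecting the outcome directly. When it does, a comparison of outcomes across values of $W$ mixes the effect of $D$ with that of $W$.

Bruneel-Zupanc and Beyhum (2024), henceforth BZB, call such a $W$ an exogenous \textit{quasi-instrumental variable} (quasi-IV). They restore identification by pairing it with a variable $Z$ that may be endogenous but is excluded from the outcome. Since $W$ must remain exogenous given $Z$, they recommend a $Z$ determined before $W$ could be anticipated. Variables that respond to $W$ or to the treatment are generally ruled out.

In this paper, we show that no such $Z$ is needed when a second outcome is observed. Both outcomes may depend on $D$ and $W$ through unknown functions, with direct effects that vary across individuals and treatment states. We keep the rank invariance assumption of BZB's quantile model and impose it on each outcome. The pair of ranks is independent of $W$. The dependence between the two ranks, and between the ranks and the treatment, is unknown.

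Our main result concerns a binary $W$ and a treatment with any finite number of values. For every positive density of the ranks and almost every selection rule with overlap, the model is globally identified (Theorem~\ref{th:discrete}). The data then reveal every individual's counterfactual outcomes, and hence separate the effect of $D$ from the direct effect of $W$. The second outcome is indispensable: with a single one, any increasing bijection between the supports of the untreated and treated outcomes is compatible with the data (Proposition~\ref{pr:one}).

The information comes from the dependence between the outcomes. An increasing transformation applied to everyone with the same value of $W$ leaves their copula unchanged. A transformation applied only to those who select into treatment generally changes it. On a grid of $N$ quantiles of each outcome, the number of unknown effects is proportional to $N$, while exogeneity yields $N^2$ equations. We show that, for any wrong candidate, there is a grid on which these equations are not redundant.

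Three further results complete the analysis. First, a generic statement leaves open whether familiar models are among the exceptions. We settle this for a binary treatment chosen by a probit rule. The index is analytic and additive in the two ranks, involves both, and is monotone in one, and the copula belongs to a class that includes several standard families. Identification then holds exactly when $W$ changes the selection rule (Theorem~\ref{th:probit}). The researcher need not know these functional forms. Second, under mild smoothness and for almost every selection rule, a minimum distance estimator converges at the root-$n$ rate, without any smoothing parameter (Theorem~\ref{th:est}). Third, in sufficiently smooth models and in a narrower generic sense, three outcomes and a binary $W$ identify the effect of a scalar continuous treatment (Theorem~\ref{th:cont}).

\medskip
\noindent\textbf{Related literature.} The closest work is BZB, whose quantile model builds on Chernozhukov and Hansen (2005). Our system of equations is theirs, with the excluded quasi-IV replaced by the unobserved rank of another outcome. Vuong and Xu (2017) show how rank invariance delivers individual effects when the instrument is valid.

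Other papers allow an instrument to be included by restricting something else. D'Haultf{\oe}uille, Hoderlein and Sasaki (2024) use a point at which it is irrelevant. Liu, Park, Richardson and Tchetgen Tchetgen (2026) assume multiplicative selection and a mean direct effect that varies with neither the treatment nor the confounder. Tian and Zhi (2026) restrict the local shape of a density ratio. We impose none of these conditions, but we need rank invariance and a second outcome.

Secondary outcomes have been used before to deal with failures of exclusion. Mealli and Pacini (2013) use them to tighten bounds, and Mattei, Li and Mealli (2013) to sharpen parametric Bayesian inference. Zhou, Tang, Kong and Wang (2024) obtain point identification from three outcomes that are independent given the treatment and a confounder. We assume no conditional independence between outcomes. Invariance of other copulas is used by Callaway and Li (2019) in panels, and by Chernozhukov, Fern\'andez-Val, Han and W\"uthrich (2024) with an excluded instrument.

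Our notion of genericity is in the spirit of Chen, Chernozhukov, Lee and Newey (2014) and Andrews (2017). The counting and covering arguments adapt ideas from embedding theory (Sauer, Yorke and Casdagli, 1991; Hunt and Kaloshin, 1999). The probit result adapts arguments of Liouville and Ostrowski on the independence of integrals (see Kolchin, 1968).

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} presents the model and the generic identification results. Section~\ref{sec:probit} treats probit selection and Section~\ref{sec:est} estimation. Section~\ref{sec:ccl} concludes. All proofs are in the Appendix.

\section{Quantile model with two outcomes}\label{sec:model}

\subsection{The model}

Let $W\in\{0,1\}$, with $0<\P(W=1)<1$. We call the values of $W$ \textit{arms}. The potential outcomes are
\begin{equation}\label{eq:model}
Y_{j,dw}=h_j(d,w,U_j),\qquad U_j\sim\mathcal U[0,1],\qquad j=1,2,
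\end{equation}
where $h_j(d,w,\cdot)$ is continuous and strictly increasing on $(0,1)$. We observe $(Y_1,Y_2,D,W)$, with $Y_j=Y_{j,DW}$. The variable $W$ is exogenous:
\begin{equation}\label{eq:exo}
U=(U_1,U_2)\indep W.
\end{equation}
There is no equation for $D$. Everything can be read as conditional on covariates.

Except in Section~\ref{sec:cont}, $D$ takes finitely many values. A \textit{cell} is a pair $a=(d,w)$ of positive probability. We write $\A$ for the set of cells, $\A_w$ for the cells of arm $w$, and $h_{ja}=h_j(d,w,\cdot)$. The arms need not contain the same treatments, but at least one of them contains two. The \textit{selection rule} is the family of functions
\[
p_a(u)=\P(D=d\mid W=w,U=u),\qquad a=(d,w)\in\A.
\]

\begin{assumption}[Overlap]\label{as:overlap}
$U$ has a density $c$. The functions $c$ and $p_a$, $a\in\A$, are positive on $(0,1)^2$.
\end{assumption}

Our target is $h=(h_{ja})_{j=1,2,\,a\in\A}$. Once it is known, each individual's ranks are $U_j=h_{j,(D,W)}^{-1}(Y_j)$. These give her outcomes in every other cell, as well as $c$ and the selection rule.

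\subsection{Discussion and structured examples}

Suppose that $h_2$ were known not to depend on $(d,w)$. Then $Y_2$ would be a continuous excluded quasi-IV, and \eqref{eq:exo} would be the joint independence condition that BZB recommend. We drop this knowledge. Each rank acts as an excluded quasi-IV for the other outcome, although neither rank is observed.

The substantive restriction is rank invariance. Each outcome depends on one scalar unobservable, which in particular excludes an effect of one outcome on the other. Exogeneity can be weakened. If $U$ has different continuous marginals in the two arms but the same copula, the results apply to the within-arm ranks. They then identify the effects of $D$ in each arm, though not the direct effect of $W$.

\medskip
\noindent\textbf{Example 1 (Voucher lotteries).} Let $W$ be a voucher lottery, as in Angrist, Bettinger, Bloom, King and Kremer (2002), and $D$ private schooling. Let $Y_1$ and $Y_2$ be mathematics and language scores, driven by two correlated abilities. The voucher may change both scores through family income. No score measured before the lottery is required.

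\medskip
\noindent\textbf{Example 2 (Mediation).} Let $W$ be a randomized program and $D$ a discrete mediator, confounded with the outcomes. The mean outcome under the program, with the mediator held at its no-program value, is $\mathbb E[h_j(D,1,U_j)\mid W=0]$. When both arms contain the same values of $D$, identification of $h$ thus gives natural direct and indirect effects.

\medskip
\noindent\textbf{Example 3 (Difference-in-differences with one group).} Let $W$ index two cross sections of a stable population. A program opens between them and individuals select into it. Time may transform each outcome arbitrarily. Athey and Imbens (2006) and de Chaisemartin and D'Haultf{\oe}uille (2018) learn the time effect from a control group observed at both dates. Our model has no group variable.

\subsection{Identification of the model}

\subsubsection{System of equations}

For $a=(d,w)$, put $\varepsilon_a=2w-1$ and
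\[
G_a(y_1,y_2)=\P(Y_1\le y_1,\,Y_2\le y_2,\,D=d\mid W=w).
\]
By \eqref{eq:model}--\eqref{eq:exo}, the sum $\sum_{a\in\A_w}G_a(h_{1a}(s),h_{2a}(t))$ equals $\P(U_1\le s,U_2\le t)$ in both arms. Hence, for all $s,t\in(0,1)$ and $w\in\{0,1\}$,
\begin{equation}\label{eq:sys}
\begin{gathered}
\sum_{a\in\A}\varepsilon_aG_a\big(h_{1a}(s),h_{2a}(t)\big)=0,\\
\sum_{a\in\A_w}G_a\big(h_{1a}(s),\infty\big)=s,\qquad
\sum_{a\in\A_w}G_a\big(\infty,h_{2a}(t)\big)=t.
\end{gathered}
\end{equation}
A \textit{candidate} is any family of nondecreasing functions $\tilde h_{ja}:(0,1)\to[-\infty,\infty]$. We say that $h$ is \textit{identified} if it is the only candidate solving \eqref{eq:sys}. Every observationally equivalent structure provides a solution, so this is global identification. It places no smoothness, overlap or genericity condition on competing structures.

We first record what happens with one outcome.

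\begin{proposition}[One outcome]\label{pr:one}
Let Assumption~\ref{as:overlap} hold and suppose that $Y_2$ is not observed. For any increasing homeomorphisms $r_a$ of $[0,1]$, there is an observationally equivalent structure $\tilde h_1$ such that
\[
\tilde h_{1b}\circ\tilde h_{1a}^{-1}=h_{1b}\circ r_b^{-1}\circ r_a\circ h_{1a}^{-1}
\]
for all cells $a,b$ in the same arm. When $Y_2$ is observed, identification still fails if $(D,U)\indep W$ or if $U_2\indep(U_1,D,W)$.
\end{proposition}

\subsubsection{Identification with discrete $D$}

By the last part of Proposition~\ref{pr:one}, some selection rules must be set aside. We show that they are negligible. Take any positive baseline rule $p^0$, let $\psi_1,\psi_2,\dots$ list the monomials in $(u_1,u_2)$, and perturb the log-odds:
\begin{equation}\label{eq:random}
p_a(u)=\frac{p_a^0(u)e^{\xi_a(u)}}{\sum_{b\in\A_w}p_b^0(u)e^{\xi_b(u)}},\qquad
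\xi_a=\sum_{l\ge1}\theta_{al}\psi_l,\qquad a\in\A_w.
\end{equation}
The $\theta_{al}$ are independent, each has a Lebesgue density, and $\sum_l|\theta_{al}|\,\|\psi_l\|_{C^1}<\infty$ almost surely. A property holds \textit{for almost every selection rule} if it has probability one for every such baseline and every such law of the coefficients. The perturbation may be arbitrarily small and arbitrarily smooth.

\begin{theorem}[Identification with discrete $D$]\label{th:discrete}
Let \eqref{eq:model}--\eqref{eq:exo} hold, with $D$ finitely valued. Fix any positive density $c$ of $U$. For almost every selection rule, $h$ is identified, whatever its true value.
\end{theorem}

The proof is in Appendix~\ref{ap:discrete}. Although the candidates form an infinite-dimensional set, any wrong one would solve \eqref{eq:sys} on a suitable $N\times N$ grid, with $N=2|\A|+1$. It would then make $N^2$ independent functions of the selection rule vanish, using only $2|\A|N$ numbers. This has probability zero. With a binary treatment in each arm, there are 81 equations for 72 unknowns.

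The requirements do not grow with the number of treatments. In BZB, the support of $Z$ must grow with that of $D$. Here a finer grid of ranks supplies the additional equations.

\subsubsection{Identification with continuous $D$}\label{sec:cont}

Now let $D\in[0,1]^m$, and let \eqref{eq:model}--\eqref{eq:exo} hold for $k$ outcomes, with $U=(U_1,\dots,U_k)$. Fix an integer $\sigma\ge2$. A structure is \textit{smooth} if each $h_j(\cdot,w,\cdot)$ is in $C^\sigma([0,1]^{m+1})$, with $\partial_uh_j>0$, and $(D,U)$ has a positive density $\rho_w$ on $[0,1]^{m+k}$ given $W=w$.

Take any positive baseline densities $\rho^0_0,\rho^0_1\in C^\sigma([0,1]^{m+k})$ that give $U$ the same law, with uniform marginals. Let $\chi_1$ on $\R^m$ and $\chi_2$ on $\R^k$ be nonzero $C^\infty$ functions supported in the ball of radius $1/2$ around the origin, with $\chi_1$ radial and $\int\chi_1=0$. Set
\begin{equation}\label{eq:series}
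\rho_w(d,u)=\rho_w^0(d,u)+\sum_{J\ge1}J^{-2}2^{-J\sigma}\sum_{l=(l_1,l_2)}\theta_{wJl}\,\chi_1(2^Jd-l_1)\,\chi_2(2^Ju-l_2).
\end{equation}
Here $l$ ranges over $\{1,\dots,2^J-1\}^{m+k}$. The coefficients are independent and uniform on an interval around zero, short enough to keep $\rho_w$ positive. The series converges in $C^\sigma$. It changes selection but leaves the law of $U$ unchanged.

\begin{theorem}[Identification with continuous $D$]\label{th:cont}
Suppose that $k(\sigma-1)>(m+1)(\sigma+m)$. With probability one under \eqref{eq:series}, the following holds: if the true structure is smooth and has densities $\rho_0,\rho_1$, every observationally equivalent smooth structure has the same $h$.
\end{theorem}

The proof is in Appendix~\ref{ap:cont}. The inequality holds when $k=m+2$ and $\sigma>m^2+2m+2$. For a scalar treatment, three outcomes and six derivatives suffice.

This notion of genericity is narrower than that of Theorem~\ref{th:discrete}, since it is tied to a series of finite smoothness. One notable exception is a first stage $D=q(W,V)$ that is invertible in $V$, with $(U,V)\indep W$. The relabeling of Proposition~\ref{pr:one} can then be made to depend on $V$. We do not know whether fewer than $m+2$ outcomes would suffice.

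\section{Probit selection model}\label{sec:probit}

Theorem~\ref{th:discrete} does not say whether a given model is identified. We now give an exact answer for a standard family. Let $D\in\{0,1\}$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{assumption}[Probit selection]\label{as:probit}
For $w=0,1$,
\[
p_{1w}(u)=\Phi\big(g_{1w}(u_1)+g_{2w}(u_2)\big),
\]
where the $g_{jw}$ are real-analytic and nonconstant on $(0,1)$. The functions $g_{10}$ and $g_{11}$ are both increasing or both decreasing.
\end{assumption}

\begin{assumption}[Copula]\label{as:copula}
The density $c$ is positive on $(0,1)^2$ and is a finite linear combination of functions $e^{P_0}P_1^{\gamma_1}\cdots P_r^{\gamma_r}$. The $\gamma_i$ are real, each $P_i$ is a finite sum of products $f(u_1)g(u_2)$ of real-analytic functions, and $P_1,\dots,P_r$ are positive.
\end{assumption}

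The Gaussian, Student, Frank and (positively dependent) Clayton copulas have densities of this form, as do their finite mixtures and the independence copula.

\begin{theorem}[Identification with probit selection]\label{th:probit}
Let \eqref{eq:model}--\eqref{eq:exo} and Assumptions~\ref{as:probit} and~\ref{as:copula} hold. Then $h$ is identified if and only if the functions $p_{10}$ and $p_{11}$ are not identical.
\end{theorem}

The proof is in Appendix~\ref{ap:probit}. The assumptions restrict only the true distribution. Competing structures may have any copula and any selection rule.

The theorem covers the textbook model $D=\mathbf 1\{V\le\pi_W\}$ in which the vector $(\Phi^{-1}(U_1),\Phi^{-1}(U_2),V)$ is nondegenerate normal and independent of $W$. It suffices that $\pi_0\ne\pi_1$ and that both normal scores have nonzero coefficients in the regression of $V$ on them.

To see the idea, suppose that some individuals were never treated and others always treated. They would reveal the direct effect of $W$. Here the treatment probability may stay far from zero and one. We show, however, that a solution of \eqref{eq:sys} must satisfy the density form of the system with $\Phi$ replaced by zero, and also with $\Phi$ replaced by one. This identifies the direct effects, after which $W$ can be used as a valid IV.

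\section{Estimation}\label{sec:est}

We return to any finitely valued $D$ and consider an i.i.d.\ sample of size $n$. Let $\widehat G_a$ be the empirical counterpart of $G_a$. For a candidate $\tilde h$, let $\widehat Q(\tilde h)$ be the supremum of the absolute errors in the equations \eqref{eq:sys}, with $\widehat G_a$ in place of $G_a$. The estimator $\hat h$ is any candidate with
\[
\widehat Q(\hat h)\le\inf_{\tilde h}\widehat Q(\tilde h)+n^{-1/2}.
\]

Its rate depends on a rank condition. Define
\[
F_a(x,y)=\int_0^x\!\!\int_0^y c(u)p_a(u)\,du_2\,du_1.
\]
Fix a grid $0<\tau_1<\dots<\tau_N<1$ and add a moving node $\tau_0=v\in(0,1)$. Consider the functions
\begin{equation}\label{eq:grid}
\sum_{a\in\A}\varepsilon_aF_a(x_{ai},y_{aj}),\qquad
\sum_{a\in\A_w}F_a(x_{ai},1),\qquad
\sum_{a\in\A_w}F_a(1,y_{aj}),
\end{equation}
for $0\le i,j\le N$ and $w=0,1$. Let $M(v)$ be their Jacobian with respect to all the $x_{ai}$ and $y_{aj}$, evaluated at $x_{ai}=\tau_i$ and $y_{aj}=\tau_j$.

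\begin{assumption}[Regularity]\label{as:reg}
The functions $c$ and $p_a$ are $C^1$ on $(0,1)^2$, and every horizontal and vertical section of $c$ integrates to one. The $h_{ja}$ are locally Lipschitz.
\end{assumption}

\begin{assumption}[Relevance]\label{as:rel}
For some grid, $M(v)$ has full column rank for all $v\in(0,1)$.
\end{assumption}

Assumption~\ref{as:rel} is the analogue of BZB's rank condition for a discrete treatment. It has additional columns because the second rank must be recovered too.

\begin{theorem}[Estimation]\label{th:est}
Let \eqref{eq:model}--\eqref{eq:exo} and Assumption~\ref{as:overlap} hold, with $D$ finitely valued. For a compact $I\subset(0,1)$, put $\Delta_n=\max_{j,a}\sup_{v\in I}|\hat h_{ja}(v)-h_{ja}(v)|$.
\begin{enumerate}
\item[(i)] If $h$ is identified, then $\Delta_n\to0$ in probability.
\item[(ii)] If Assumptions~\ref{as:reg} and~\ref{as:rel} also hold, then $\Delta_n=O_P(n^{-1/2})$.
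\item[(iii)] If $c$, $h$ and the baseline $p^0$ satisfy Assumption~\ref{as:reg}, the conditions of (i) and (ii) hold with probability one under \eqref{eq:random}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:est}. Sampling probabilities are outer probabilities if $\hat h$ is not measurable. Generically, then, the absence of an excluded variable does not slow the rate of convergence. The constants depend on the distribution, and precision may be poor near the exceptional cases of Proposition~\ref{pr:one}.

\section{Conclusion}\label{sec:ccl}

Under rank invariance, an exogenous quasi-IV can be complemented by a second outcome instead of an excluded variable. With a finitely valued treatment, this identifies treatment effects and direct effects for almost every selection rule, and for an explicit family of probit models. Several questions remain open. We have not addressed the computation or the limit distribution of the estimator. The smallest number of outcomes needed for a continuous treatment is unknown. It would also be useful to quantify the sensitivity of the results to departures from rank invariance.

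\appendix

\section{Proof of Proposition~\ref{pr:one} and Theorem~\ref{th:discrete}}\label{ap:discrete}

\subsection{Proof of Proposition~\ref{pr:one}}

Let $K_w$ be the distribution function of $r_{(D,W)}(U_1)$ given $W=w$. By Assumption~\ref{as:overlap}, it is an increasing homeomorphism of $[0,1]$. Put
\[
\tilde U_1=K_W\big(r_{(D,W)}(U_1)\big),\qquad
\tilde h_{1a}=h_{1a}\circ r_a^{-1}\circ K_w^{-1},\quad a\in\A_w.
\]
Then $\tilde U_1$ is uniform given $W$ and $Y_1=\tilde h_{1,(D,W)}(\tilde U_1)$. This proves the first claim.

For the second, let $r_{(d,w)}$ depend only on $d$ and differ across treatments, so that $\tilde h_1\ne h_1$. If $(D,U)\indep W$, then $K_0=K_1$ and $(\tilde U_1,U_2)$ is a function of $(D,U)$. If $U_2\indep(U_1,D,W)$, then $(\tilde U_1,U_2)$ is uniform on the square given $W$. In both cases $(\tilde U_1,U_2)\indep W$. \qed

\subsection{The system in terms of ranks}

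For a candidate $\tilde h$, define the nondecreasing functions
\[
\alpha_a(s)=\P\big(h_{1a}(U_1)\le\tilde h_{1a}(s)\big),\qquad
\beta_a(t)=\P\big(h_{2a}(U_2)\le\tilde h_{2a}(t)\big).
\]
Every family of nondecreasing $[0,1]$-valued functions arises in this way. We have $\tilde h_{1a}(s)=h_{1a}(\alpha_a(s))$ whenever $0<\alpha_a(s)<1$, and likewise for the second outcome. System \eqref{eq:sys} becomes
\begin{gather}
\sum_{a\in\A}\varepsilon_aF_a\big(\alpha_a(s),\beta_a(t)\big)=0,\label{eq:joint}\\
\sum_{a\in\A_w}F_a(\alpha_a(s),1)=s,\qquad\sum_{a\in\A_w}F_a(1,\beta_a(t))=t.\label{eq:marg}
\end{gather}
We use two consequences of \eqref{eq:marg}, which hold for $\beta$ as well.
\begin{enumerate}
\item[(a)] Each term $F_a(\alpha_a(s),1)$ is nondecreasing, hence $1$-Lipschitz. As $F_a(\cdot,1)$ is continuous and strictly increasing, $\alpha_a$ is continuous, with limits $0$ and $1$ at the endpoints.
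\item[(b)] If the $\alpha_a$ coincide within an arm, they equal the identity there, because $\sum_{a\in\A_w}F_a(x,1)=x$.
\end{enumerate}

\subsection{A counting lemma}

Consider finitely many equations in an unknown $z$, ranging over a Borel set $\mathcal Z\subset\R^q$:
\[
\Gamma_e(p,z)=\sum_{a\in\A}\varepsilon_a\int p_a\,d\nu_{a,e,z}=0.
\]
The $\nu_{a,e,z}$ are finite signed measures on $(0,1)^2$ that do not depend on $p$. Call a set of these equations \textit{free at $z$} if there is no nonzero vector $\kappa$, indexed by that set, for which the measures $\nu_a^\kappa=\sum_e\kappa_e\nu_{a,e,z}$ coincide across the cells of each arm.

\begin{lemma}\label{le:count}
Let $p$ be given by \eqref{eq:random}. Suppose that, as a function of $z$ and any finitely many coefficients, the others being fixed, $\Gamma$ is locally Lipschitz and has continuous derivatives in the coefficients. If at each $z\in\mathcal Z$ some $q+1$ equations are free, then almost surely the system has no solution in $\mathcal Z$.
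\end{lemma}

\begin{proof}
For $a\in\A_w$, differentiating \eqref{eq:random} gives
\[
\frac{\partial}{\partial\theta_{al}}\sum_e\kappa_e\Gamma_e
=\varepsilon_a\int\psi_l\,p_a\Big(d\nu_a^\kappa-\sum_{b\in\A_w}p_b\,d\nu_b^\kappa\Big).
\]
A finite signed measure on the square is determined by its moments, and $p_a>0$. If all these derivatives vanish, the $\nu_a^\kappa$ therefore coincide within each arm. Hence, at any $(\theta,z)$, the Jacobian of $\Gamma$ in $(\theta_{al})_{l\le L}$ has rank at least $q+1$ for some finite $L$.

Let $B_L$ be the set of $\theta$ for which some solution $z$ has this property with the given $L$. It is the projection of a Borel set, hence measurable for the completed probability. It suffices to show that each $B_L$ is null.

Fix the coefficients with $l>L$ and consider such a solution $(\theta,z)$. Choose $q+1$ equations and $q+1$ coefficients $\theta'$ with an invertible Jacobian. Write $\theta''$ for the other coefficients with $l\le L$. By continuity of the Jacobian and the Lipschitz property, any two nearby solutions $(\theta_1',\theta'',z_1)$ and $(\theta_2',\theta'',z_2)$ satisfy
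\[
|\theta_1'-\theta_2'|\le C|z_1-z_2|.
\]
For each $\theta''$, the corresponding values of $\theta'\in\R^{q+1}$ thus form a Lipschitz image of a subset of $\R^q$, which is Lebesgue null. Countably many neighborhoods cover these solutions. Fubini's theorem gives $\P(B_L)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:discrete}}

\textit{Step 1.} We reduce a wrong solution to a finite array. Let $(\alpha,\beta)$ solve \eqref{eq:joint}--\eqref{eq:marg} and differ from the identity. By (b), after exchanging the outcomes if necessary, $\alpha_a\ne\alpha_b$ for two cells of the same arm.

By (a), $\alpha_a-\alpha_b$ is continuous and tends to zero at both endpoints. So there is a point $s_0$ at which it is nonzero and not locally constant. One of the two functions, say $\alpha_a$, is then constant on no neighborhood of $s_0$. On a small neighborhood, the ranges of $\alpha_a$ and $\alpha_b$ are disjoint.

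Let $N=2|\A|+1$. Choose $s_1,\dots,s_N$ in this neighborhood such that the $\alpha_a(s_i)$ are distinct and lie in $(0,1)$. By (a), we can also choose $t_1,\dots,t_N$ such that the $\beta_a(t_j)$ are distinct and lie in $(0,1)$. For every cell $a'$, put $x_{a'i}=\alpha_{a'}(s_i)$ and $y_{a'j}=\beta_{a'}(t_j)$. The array $z=(x,y)$ satisfies
\begin{equation}\label{eq:finite}
\sum_{a'\in\A}\varepsilon_{a'}F_{a'}(x_{a'i},y_{a'j})=0,\qquad1\le i,j\le N.
\end{equation}
It belongs to the Borel set $\mathcal Z_{ab}\subset[0,1]^{2|\A|N}$ of arrays for which the $N^2$ points $(x_{ai},y_{aj})$ are distinct, interior to the square, and different from all the points $(x_{bi'},y_{bj'})$.

\medskip
\noindent\textit{Step 2.} We apply Lemma~\ref{le:count} to \eqref{eq:finite}. The measure attached to cell $a'$ and equation $(i,j)$ is the law of $U$ restricted to $[0,x_{a'i}]\times[0,y_{a'j}]$. Since $U$ has uniform marginals, this measure is Lipschitz in $z$ in total variation. This gives the required regularity.

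Suppose that $\nu_a^\kappa=\nu_b^\kappa$ at some $z\in\mathcal Z_{ab}$. Since $c>0$,
\[
\sum_{i,j}\kappa_{ij}\mathbf 1\{u_1\le x_{ai},u_2\le y_{aj}\}
=\sum_{i,j}\kappa_{ij}\mathbf 1\{u_1\le x_{bi},u_2\le y_{bj}\}
\]
almost everywhere. Apply $\partial_1\partial_2$ in the sense of distributions on the open square. The left side has mass $\kappa_{ij}$ at $(x_{ai},y_{aj})$, where the right side has none. Hence $\kappa=0$, and all $N^2>2|\A|N$ equations are free.

Almost surely, \eqref{eq:finite} therefore has no solution in $\mathcal Z_{ab}$. There are finitely many choices of $(a,b)$ and of the order of the outcomes, and none of these events involves $h$. \qed

\section{Proof of Theorem~\ref{th:cont}}\label{ap:cont}

\textit{Step 1.} Let $\tilde h$ belong to an observationally equivalent smooth structure. The support of $Y_j$ given $(D,W)=(d,w)$ is the same in both structures for almost every $d$. By continuity, $h_j(d,w,\cdot)$ and $\tilde h_j(d,w,\cdot)$ have the same range for every $d$. Hence
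\[
\alpha_{jw}(d,\cdot)=h_j(d,w,\cdot)^{-1}\circ\tilde h_j(d,w,\cdot)
\]
is an increasing diffeomorphism of $[0,1]$, jointly $C^\sigma$ in its arguments. Write $\alpha_w(d,s)=(\alpha_{jw}(d,s_j))_{j\le k}$. The density of the competing ranks in arm $w$ is
\[
T_w(\alpha)(s)=\int_{[0,1]^m}\rho_w\big(x,\alpha_w(x,s)\big)\prod_{j=1}^k\partial_s\alpha_{jw}(x,s_j)\,dx.
\]
Exogeneity requires $T_1(\alpha)=T_0(\alpha)$.

If $\alpha$ does not depend on $d$, uniform marginals force it to be the identity. Every other $\alpha$ belongs to one of countably many classes $\mathcal C$, each defined by an arm $w$, an integer $L$, and a closed cube $I_1\times I_2\subset(0,1)^m\times(0,1)^k$ with rational corners. The defining conditions are
\[
\|\alpha\|_{C^\sigma}\le L,\qquad\partial_s\alpha_{jw'}\ge1/L\ \text{ for all }j,w',\qquad|\partial_d\alpha_w|\ge1/L\ \text{ on }I_1\times I_2.
\]
Fix one class. Below, $C$ and $c_0$ denote positive constants that may change from line to line but depend on neither $\alpha\in\mathcal C$ nor $J$.

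\medskip
\noindent\textit{Step 2.} We bound the probability that a fixed $\alpha\in\mathcal C$ is almost a solution. For $J$ large, choose $d_0=2^{-J}l_1\in I_1$. The box $\alpha_w(d_0,I_2)$ contains at least $c_02^{Jk}$ lattice points $2^{-J}l_2=\alpha_w(d_0,s_l)$. The coefficient $\theta_{wJl}$ enters $T_w(\alpha)$ multiplied by $J^{-2}2^{-J(\sigma+m)}f_l$, where, writing $d_x=d_0+2^{-J}x$,
\[
f_l(s)=\int\chi_1(x)\,\chi_2\big(2^J\alpha_w(d_x,s)-l_2\big)\prod_j\partial_s\alpha_{jw}(d_x,s_j)\,dx.
\]
The function $f_l$ is supported within distance $C2^{-J}$ of $s_l$. Let $A$ and $B$ be the Jacobians of $\alpha_w$ in $s$ and in $d$ at $(d_0,s_l)$. For bounded $z$, a Taylor expansion gives
\[
f_l(s_l+2^{-J}z)=\det(A)\int\chi_1(x)\chi_2(Az+Bx)\,dx+O(2^{-J}).
\]

The Fourier transform of $y\mapsto\int\chi_1(x)\chi_2(y+Bx)\,dx$ is $\hat\chi_1(-B^\top\omega)\hat\chi_2(\omega)$. Both factors are entire. Neither is identically zero, because $B\ne0$ and $\hat\chi_1$ is radial. The leading term is therefore not the zero function. Since $(A,B)$ ranges over a compact set, $\|f_l\|_\infty\ge c_0$ for $J$ large.

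Keep at least $c_02^{Jk}$ indices for which the $f_l$ have disjoint supports, and condition on all other coefficients. Put $\delta_J=J^{-3}2^{-J(\sigma+m)}$. The event $\|T_1(\alpha)-T_0(\alpha)\|_\infty\le\delta_J$ confines each retained coefficient to an interval of length at most $C/J$. For $J$ large, its probability is thus at most $\exp(-c_02^{Jk})$.

\medskip
\noindent\textit{Step 3.} A bounded subset of $C^r([0,1]^q)$ has a $\delta$-net for the supremum norm of log-cardinality $O(\delta^{-q/r})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this to the components of $\alpha$ and their first derivatives. The maps $T_w$ are Lipschitz on $\mathcal C$ from the $C^1$ norm to the supremum norm, with a nonrandom constant. So there is a nonrandom net in $\mathcal C$ that approximates every $T_1(\alpha)-T_0(\alpha)$ within $\delta_J$ and has log-cardinality
\[
O\big(\delta_J^{-(m+1)/(\sigma-1)}\big)=o(2^{Jk}).
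\]
The last equality is the assumed inequality. An exact solution in $\mathcal C$ implies the event of Step 2 at some point of the net. This has probability at most $\exp(o(2^{Jk})-c_02^{Jk})$, which tends to zero. A union over the classes ends the proof. \qed

\section{Proof of Theorem~\ref{th:probit}}\label{ap:probit}

\subsection{A linear independence lemma}

In this subsection, $s$ and $t$ range over two open Euclidean balls. We work with quotients of complex-valued real-analytic functions of $(s,t)$, and $\partial$ denotes any first-order partial derivative.

Let $\mathcal R$ be the ring of finite sums $\sum_if_i(s)g_i(t)$, where the $f_i$ and $g_i$ are such quotients. It is the tensor product over $\C$ of the fields of quotients on the two balls. Let $\mathcal K$ be its field of fractions. A nonzero function $e$ is \textit{hyperexponential} if $\partial e/e\in\mathcal K$ for every $\partial$. Two such functions are \textit{similar} if their ratio is in $\mathcal K$. Let $\mathcal E$ be the set of finite sums of hyperexponential functions. It is a ring containing $\mathcal K$, closed under differentiation and under division by a hyperexponential function. We need three facts.

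\medskip
\noindent\textit{Fact 1. Pairwise dissimilar hyperexponential functions are linearly independent over $\mathcal K$.} Otherwise, take a shortest relation, absorb its coefficients, and divide by the first term to get $1+e_2+\dots+e_q=0$. Differentiation gives shorter relations, so every $\partial e_i$ is zero. Then $e_2$ is constant, hence similar to $1$, a contradiction.

\medskip
\noindent\textit{Fact 2. If $r\in\mathcal K$ and $\partial r\in\mathcal Rr+\mathcal R$ for every $\partial$, then $r\in\mathcal R$.} The nonzero ideal $\{b\in\mathcal R:br\in\mathcal R\}$ is closed under differentiation, since $(\partial b)r=\partial(br)-b\,\partial r$. Take a nonzero element $b=\sum_if_ig_i$ of it with the fewest terms, normalized so that $f_1=1$. Its derivatives in $s$ have fewer terms and so vanish. Thus $b$ depends only on $t$ and is invertible in $\mathcal R$. The ideal therefore contains $1$.

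\medskip
\noindent\textit{Fact 3. Every invertible element of $\mathcal R$ has the form $f(s)g(t)$.} Rosenlicht (1961) proves that a nowhere vanishing regular function on a product of two irreducible complex algebraic varieties is a product of functions on the factors. An invertible element and its inverse lie in the tensor product of two finitely generated integral domains over $\C$, so this theorem applies.

\begin{lemma}\label{le:phi}
Let $\ell_i=x_i(s)+y_i(t)$, $i=1,\dots,q$, be distinct real-valued analytic functions. Suppose that no $y_i$ is constant and that there are points $s',s''$ with $x_i(s')<x_i(s'')$ for all $i$. Then $1,\Phi(\ell_1),\dots,\Phi(\ell_q)$ are linearly independent over $\mathcal E$.
\end{lemma}

\begin{proof}
\textit{Step 1.} We reduce to constant coefficients. If the claim fails, some nonzero vector $E\in\mathcal E^q$ satisfies $\sum_iE_i\Phi(\ell_i)\in\mathcal E$. Any such vector is a sum of constant vectors multiplied by hyperexponential functions. Choose one with the fewest terms, and divide so that its first term is constant.

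Because $\partial\Phi(\ell_i)=\phi(\ell_i)\partial\ell_i\in\mathcal E$, each $\partial E$ has the same property and fewer terms. Hence $\partial E=0$. After relabeling, we obtain
\[
\Psi=\sum_i\kappa_i\Phi(\ell_i)\in\mathcal E,\qquad\kappa\in\C^q,\quad\kappa_1\ne0.
\]

\medskip
\noindent\textit{Step 2.} We isolate one similarity class. Let $S$ be the set of $i$ such that $\kappa_i\ne0$ and $\phi(\ell_i)$ is similar to $\phi(\ell_1)$. By Fact 1, each element of $\mathcal E$ splits uniquely into similarity classes, and differentiation preserves this splitting. Let $e\in\mathcal K\phi(\ell_1)$ be the component of $\Psi$ in the class of $\phi(\ell_1)$, possibly zero. Then $\partial e=\sum_{i\in S}\kappa_i\phi(\ell_i)\partial\ell_i$, so that
\[
e=\kappa_0+\sum_{i\in S}\kappa_i\Phi(\ell_i)
\]
for a constant $\kappa_0$.

For $i\in S$, the ratio $\phi(\ell_i)/\phi(\ell_1)$ and its inverse are in $\mathcal R$ by Fact 2. By Fact 3, $x_iy_i-x_1y_1$ is a function of $s$ plus a function of $t$. Taking double differences gives
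\[
\{x_i(s)-x_i(s_0)\}\{y_i(t)-y_i(t_0)\}=\{x_1(s)-x_1(s_0)\}\{y_1(t)-y_1(t_0)\}.
\]
Therefore
\[
\ell_i=\lambda_ix_1+y_1/\lambda_i+\mu_i.
\]
The ordering assumption gives $\lambda_i>0$. The pairs $(\lambda_i,\mu_i)$ are distinct because the $\ell_i$ are.

Next, $r=e/\phi(\ell_1)\in\mathcal K$ satisfies
\[
\partial r=\ell_1(\partial\ell_1)\,r+\sum_{i\in S}\kappa_i\frac{\phi(\ell_i)}{\phi(\ell_1)}\partial\ell_i.
\]
By Fact 2, $r\in\mathcal R$, and hence $e\exp(x_1y_1)\in\mathcal R$. As $t$ ranges over a dense open set, the sections of this function in $s$ span a finite-dimensional space. So there are finitely many distinct values $\eta_l$ of $y_1$ and nonzero constants $b_l$ such that
\begin{equation}\label{eq:onevar}
\sum_lb_l\exp(\eta_lx)\Big\{\kappa_0+\sum_{i\in S}\kappa_i\Phi(\lambda_ix+\eta_l/\lambda_i+\mu_i)\Big\}=0
\end{equation}
for $x$ in the range of $x_1$. By analyticity, \eqref{eq:onevar} holds for all real $x$.

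\medskip
\noindent\textit{Step 3.} Let $x\to-\infty$ in \eqref{eq:onevar}. The terms containing $\Phi$ decay faster than any exponential, so $\kappa_0=0$. Put $z_i=\lambda_ix+\mu_i$ and use the identity $\Phi(z)=\phi(z)\int_0^\infty\exp(z\tau-\tau^2/2)\,d\tau$. The contribution of $i\in S$ to \eqref{eq:onevar} is
\[
\kappa_i\,\phi(z_i)\int_0^\infty\exp(z_i\tau-\tau^2/2)\sum_lb_{il}\exp(\eta_l\tau/\lambda_i)\,d\tau,
\]
where $b_{il}=b_l\exp\{-\mu_i\eta_l/\lambda_i-\eta_l^2/(2\lambda_i^2)\}\ne0$.

The sum over $l$ is a nonzero analytic function of $\tau$, and so vanishes at zero to some finite order $n_i\ge0$. Substituting $\tau=\tau'/|z_i|$ and using dominated convergence, the contribution is asymptotic to a nonzero constant times $\phi(z_i)|x|^{-n_i-1}$. For $i\ne j$, $\log\{\phi(z_i)/\phi(z_j)\}$ is a nonconstant polynomial in $x$. One contribution thus dominates all the others, which contradicts \eqref{eq:onevar}.
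\end{proof}

\subsection{Proof of the theorem}

If $p_{10}=p_{11}$, then $(D,U)\indep W$ and Proposition~\ref{pr:one} applies. Suppose that they differ, and let $(\alpha,\beta)$ solve \eqref{eq:joint}--\eqref{eq:marg}.

\medskip
\noindent\textit{Step 1.} We pass to densities. Since $cp_a$ is continuous and positive, $F_a(\cdot,1)$ has a locally Lipschitz inverse on the interior of its range. By (a), $\alpha_a$ is locally Lipschitz on $\{0<\alpha_a<1\}$. Let $A_a$ be its derivative at the points of this set where it exists, and zero elsewhere. Define $B_a$ from $\beta_a$ in the same way. For every integrable $f$,
\begin{equation}\label{eq:change}
\int_0^s\!\!\int_0^tA_aB_a\,f(\alpha_a,\beta_a)=\int_0^{\alpha_a(s)}\!\!\int_0^{\beta_a(t)}f,
\end{equation}
where terms with $A_aB_a=0$ are read as zero. For $a=(d,w)$, put
\[
C_a=A_a(s)B_a(t)\,c\big(\alpha_a(s),\beta_a(t)\big),\qquad
\ell_a=g_{1w}(\alpha_a(s))+g_{2w}(\beta_a(t)).
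\]
By \eqref{eq:joint} and \eqref{eq:change}, for almost every $(s,t)$,
\begin{equation}\label{eq:dens}
C_{01}-C_{00}+C_{11}\Phi(\ell_{11})-C_{01}\Phi(\ell_{01})-C_{10}\Phi(\ell_{10})+C_{00}\Phi(\ell_{00})=0.
\end{equation}

\medskip
\noindent\textit{Step 2.} The functions in \eqref{eq:dens} need not be analytic, so we embed them in analytic families. We use the following observation: the common zero set of any family of real-analytic functions on an open subset of $\R^q$ is a countable union of analytic images of open balls, points included.

This follows by induction on $q$. On a ball, either all the functions vanish identically or some $f$ does not. In the second case, each zero of $f$ lies on a hypersurface $\{g=0,\ \nabla g\ne0\}$, where $g$ is $f$ or one of its higher partial derivatives. These hypersurfaces are countable unions of analytic images of $(q-1)$-dimensional balls, to which we pull back the family.

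Fix nonempty sets $J,J'\subset\A$. Let $S_J$ be the set of $s$ with $\{a:A_a(s)>0\}=J$, and define $T_{J'}$ from the $B_a$ likewise. Push Lebesgue measure on $S_J$ forward by the map
\[
s\mapsto\big(A_a(s),\alpha_a(s)\big)_{a\in J}\in\big((0,\infty)\times(0,1)\big)^J.
\]
Let $\mathcal P$ be the support of the image measure, and define $\mathcal Q$ from $T_{J'}$ in the same way.

On $S_J\times T_{J'}$, only cells in $J\cap J'$ contribute to \eqref{eq:dens}. Its left side is an analytic function $\Lambda$ of the two image points, and by continuity $\Lambda=0$ on $\mathcal P\times\mathcal Q$. Let $\mathcal P'$ be the common zero set of the functions $\Lambda(\cdot,z')$, $z'\in\mathcal Q$. Let $\mathcal Q'$ be that of the functions $\Lambda(z,\cdot)$, $z\in\mathcal P'$. Then $\mathcal P\subset\mathcal P'$, $\mathcal Q\subset\mathcal Q'$, and $\Lambda=0$ on $\mathcal P'\times\mathcal Q'$.

Decompose $\mathcal P'$ and $\mathcal Q'$ into countably many analytic images of balls, and keep the pieces of positive image measure. Almost every point of $S_J\times T_{J'}$ is mapped into a product of retained pieces.

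\medskip
\noindent\textit{Step 3.} We identify the direct effects. Parametrize a product of retained pieces by two balls. Then \eqref{eq:dens} holds identically, with analytic $A_a,\alpha_a,B_a,\beta_a$ for $a\in J\cap J'$. Assumption~\ref{as:copula} gives $C_a\in\mathcal E$.

Each piece contains the images of uncountably many points. If $s'<s''$ are in $S_J$, then $\alpha_a(s')<\alpha_a(s'')$ for all $a\in J$. By Assumption~\ref{as:probit}, all the functions $g_{1w}(\alpha_a)$ move strictly in the same direction between these two points. Similarly, each $\beta_a$, $a\in J'$, takes uncountably many values on its piece. As $g_{2w}$ has countable level sets, $g_{2w}(\beta_a)$ is not constant.

After equal indices $\ell_a$ are grouped, Lemma~\ref{le:phi} applies to \eqref{eq:dens}. The coefficient of $1$ vanishes, and so does the sum of the other coefficients:
\[
C_{01}=C_{00},\qquad C_{11}=C_{10}.
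\]
These equalities hold almost everywhere on each $S_J\times T_{J'}$, and trivially where all the $A_a$ or all the $B_a$ vanish. They thus hold almost everywhere on $(0,1)^2$. Integrating over $(0,s)\times(0,1)$ and using \eqref{eq:change} gives $\alpha_{d0}=\alpha_{d1}$ for $d=0,1$. In the same way, $\beta_{d0}=\beta_{d1}$.

\medskip
\noindent\textit{Step 4.} We identify the treatment effects. Drop the arm index and put $f=c\,(p_{11}-p_{10})$. Equation \eqref{eq:dens} becomes
\[
A_1B_1\,f(\alpha_1,\beta_1)=A_0B_0\,f(\alpha_0,\beta_0).
\]
Take absolute values and integrate. By \eqref{eq:change}, $H(\alpha_1(s))=H(\alpha_0(s))$, where $H(x)=\int_0^x\int_0^1|f|$. Since $f$ is analytic and not identically zero, $H$ is strictly increasing. Thus $\alpha_1=\alpha_0$, and likewise $\beta_1=\beta_0$. By (b), all these functions are the identity. \qed

\section{Proof of Theorem~\ref{th:est}}\label{ap:est}

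\textit{Part (i).} Let $Q$ be the population version of $\widehat Q$. Bivariate empirical distribution functions converge uniformly at rate $n^{-1/2}$, so
\[
\sup_{\tilde h}|\widehat Q(\tilde h)-Q(\tilde h)|\le\sum_a\|\widehat G_a-G_a\|_\infty=O_P(n^{-1/2}).
\]
As $Q(h)=0$, we get $Q(\hat h)=O_P(n^{-1/2})$.

Take any sequence of candidates along which $Q\to0$. By Helly's selection theorem, each subsequence of the associated $(\alpha,\beta)$ has a further subsequence that converges pointwise. The $F_a$ are continuous, so the limit solves \eqref{eq:joint}--\eqref{eq:marg}. By identification, it is the identity. Because the functions are nondecreasing with values in $[0,1]$, the convergence is uniform.

The functions $(\hat\alpha,\hat\beta)$ associated with $\hat h$ therefore converge uniformly to the identity in probability. With probability tending to one, $\hat h_{1a}=h_{1a}\circ\hat\alpha_a$ and $\hat h_{2a}=h_{2a}\circ\hat\beta_a$ on $I$. Continuity of $h$ gives (i).

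\medskip
\noindent\textit{Part (ii).} By Assumption~\ref{as:reg} and Scheff\'e's lemma, the sections of $c$ vary continuously in $L^1$. Hence
\[
\partial_1F_a(x,y)=\int_0^yc(x,u_2)p_a(x,u_2)\,du_2
\]
is continuous on $(0,1)\times[0,1]$, and similarly for $\partial_2F_a$. The functions \eqref{eq:grid} are thus $C^1$.

By Assumption~\ref{as:rel}, the smallest singular value of $M(v)$ is bounded away from zero on $I$. The Jacobian of \eqref{eq:grid} is uniformly continuous on compact sets. A first-order expansion therefore gives a constant $C$ such that, whenever $(\alpha,\beta)$ is uniformly close enough to the identity,
\[
\max_{a\in\A,\ 0\le i\le N}\big\{|\alpha_a(\tau_i)-\tau_i|+|\beta_a(\tau_i)-\tau_i|\big\}\le C\,Q(\tilde h)
\]
for every $\tau_0=v\in I$. By the proof of (i), this applies to $\hat h$ with probability tending to one. Since $h$ is locally Lipschitz, (ii) follows.

\medskip
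\noindent\textit{Part (iii).} Identification is Theorem~\ref{th:discrete}, and Assumption~\ref{as:reg} is preserved by \eqref{eq:random}. It remains to verify Assumption~\ref{as:rel}. Fix any grid with $N=2|\A|+1$.

Write an element of the kernel of $M(v)$ as $(\lambda_i,\mu_j)_{0\le i,j\le N}$, with $\lambda_i,\mu_j\in\R^{\A}$. It satisfies
\begin{equation}\label{eq:lin}
\sum_a\varepsilon_a\big\{\lambda_{ai}\,\partial_1F_a(\tau_i,\tau_j)+\mu_{aj}\,\partial_2F_a(\tau_i,\tau_j)\big\}=0.
\end{equation}
The remaining rows of $M(v)$ say that each $\lambda_i$ and each $\mu_j$ has a zero weighted average within each arm. Each nonzero one is therefore \textit{uneven}, meaning that it is nonconstant within some arm.

We first treat the fixed nodes. Let $S,T\subset\{1,\dots,N\}$ be the sets of indices at which $\lambda_i$ and $\mu_j$ are nonzero. Suppose that they are not both empty and, by symmetry, that $|S|\ge|T|$. Apply Lemma~\ref{le:count} to the equations \eqref{eq:lin} with $i\in S$ and $1\le j\le N$. The unknowns are the uneven vectors $(\lambda_i)_{i\in S}$ and $(\mu_j)_{j\in T}$, in which the equations are linear.

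The measure attached to cell $a$ and equation $(i,j)$ has density $\lambda_{ai}c$ along the segment $\{\tau_i\}\times(0,\tau_j]$ and density $\mu_{aj}c$ along $(0,\tau_i]\times\{\tau_j\}$. Suppose that the $\nu_a^\kappa$ coincide within arms. Restricting them to the line $u_1=\tau_i$ and using that $\lambda_i$ is uneven gives $\sum_j\kappa_{ij}\mathbf 1\{u_2\le\tau_j\}=0$ almost everywhere. Hence $\kappa=0$. There are thus $N|S|>|\A|(|S|+|T|)$ free equations. Since there are finitely many pairs $(S,T)$, almost surely every kernel element has $\lambda_i=\mu_j=0$ for all $i,j\ge1$.

We now treat the moving node. Differencing \eqref{eq:lin} in $j$, at $i=0$, gives
\[
\sum_a\varepsilon_a\lambda_{a0}\int_{\tau_j}^{\tau_{j+1}}c(v,u_2)p_a(v,u_2)\,du_2=0,\qquad j=1,\dots,N-1.
\]
Take $(v,\lambda_0)$ as the unknown, with $v\in(0,1)$ and $\lambda_0$ uneven. Its dimension is $|\A|+1$. The regularity required by Lemma~\ref{le:count} holds because $c$ and $p$ are $C^1$. The $2|\A|>|\A|+1$ equations are free, since their measures are carried by segments with disjoint interiors and $\lambda_0$ is uneven. Almost surely, then, $\lambda_0=0$ for every $v\in(0,1)$. The same argument gives $\mu_0=0$, so $M(v)$ has full column rank for every $v$. \qed

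\end{document}
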